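# On the Asymptotic Instability of Upside-Down Reinforcement Learning and Goal-Conditioned Supervised Learning under Small Diffusive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Upside-Down Reinforcement Learning (eUDRL) is optimal in deterministic environments, and its stability theory covers kernels that are nearly deterministic in total variation. This article studies the perturbation that arises in continuous control: additive noise of small amplitude $\sigma$, with $N$ control steps per unit time. We prove that eUDRL is asymptotically unstable under this perturbation. For every $\sigma>0$ and large $N$, the iterates come to ignore their commands and perform at chance level, even when the initial policy is optimal. For trailing segments and Laplace noise, $N\gtrsim\sigma^{-6}$ suffices, the collapse takes $O(\sigma^{-4}\log^2N)$ iterations, and no choice of training commands prevents it. We also identify the quantity that governs finitely many iterations, namely the share $\theta$ of the outcome variance caused by the agent's own actions. If no single step is decisive, one iteration is asymptotically perfect for $\theta\ge1/2$. This threshold is sharp. Below it, for a class that includes noisy binary actuators, $n$ iterations on one goal turn a success probability $\alpha$ into exactly $\alpha^{(1-2\theta)^n}$ in the limit, whatever the dynamics.

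## 1 Introduction

Several reinforcement learning algorithms consist of nothing but repeated supervised learning. The agent relabels its experience with the goals it actually reached and imitates the result. Examples are Upside-Down Reinforcement Learning (Schmidhuber, 2019; Srivastava et al., 2019), Goal-Conditioned Supervised Learning (GCSL; Ghosh et al., 2021) and Online Decision Transformers (ODT; Zheng et al., 2022).

Štrupl et al. (2025) describe all three by one recursion, eUDRL. They prove that its performance is continuous at deterministic kernels after finitely many iterations, and also in the limit under further assumptions. Their motivation is that the control tasks on which these methods succeed are only slightly noisy. They point out that a discontinuity appearing only in the limit would cast doubt on the iteration itself.

Their notion of small noise requires almost every transition to be exactly the deterministic one. Additive noise instead perturbs every transition by a little. Two questions therefore remain. *1)* What does eUDRL achieve under such noise after finitely many iterations? *2)* Does it retain a good policy when the iteration continues?

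For the first question we obtain a sharp threshold and an exact learning curve (Theorem 4). For the second we show that the instability is real (Theorems 8 and 9). Consider a point steered on a torus towards one of $m$ equally likely goal regions, and start the recursion on trailing segments from an optimal policy. The goal-reaching objective then satisfies

$$
\lim_{\sigma\to0}\ \inf_N J^{\pi_n}=1\quad\text{for every }n,
\qquad
\lim_{N\to\infty}\ \limsup_{n\to\infty}\Big|J^{\pi_n}-\frac1m\Big|=0\quad\text{for every }\sigma\in(0,1].
$$

The collapse is not immediate from the fact that a single action has little effect. Under a good policy the action reveals the command, and the command predicts the outcome, so the relabeled data are highly informative about actions. Near the deadline, however, the state predicts the outcome and the command adds almost nothing. Relabeling merges the policies of different commands there. The command then becomes uninformative slightly earlier, and the merging travels backwards to the start of the episode.

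As in Štrupl et al. (2025), we consider finite environments, exact conditional probabilities and no replay buffer.

### 1.1 Outline

Section 2 provides the background. Section 3 treats a finite number of iterations, and Section 4 proves asymptotic instability. Section 5 discusses related work and Section 6 concludes. Appendix A contains the proof of the exact learning curve.

## 2 Background

We write $\|p-p'\|\in[0,1]$ for total variation distance. We often use that $p\le e^\zeta p'$ implies $\|p-p'\|\le\zeta$.

### 2.1 Command Extensions and the eUDRL Recursion

An environment has finite sets $\mathcal S,\mathcal A,\mathcal G$ of states, actions and goals, with $m=|\mathcal G|$. It has a kernel $\lambda(s'|s,a)$ and a goal map $\rho:\mathcal S\to\mathcal G$. An episode draws an initial state and a command $(S_0,G)\sim\bar\mu$ and lasts $N$ steps. The *outcome* is $Y=\rho(S_N)$.

A policy $\pi(a|s,h,g)$ sees the state, the remaining horizon and the command. Put $X_t=(S_t,N-t)$, and let $P_i^\pi(\cdot|x)$ be the law of the episode from $x=(s,h)$ under command $i$. The values and the goal-reaching objective are

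$$
V^\pi(x,g)=P^\pi_g(Y=g|x),\qquad Q^\pi(x,g,a)=P^\pi_g(Y=g|x,a),\qquad J^\pi=\mathbb P(Y=G).
$$

The recursion can use all segments, trailing segments or diagonal segments (Štrupl et al., 2025, Section 3). The new policy $\pi_{n+1}(a|s,h,g)$ is proportional in $a$ to

$$
\begin{aligned}
&\textstyle\sum_{t\le N-h}\mathbb P(S_t=s,\ A_t=a,\ \rho(S_{t+h})=g;\ \pi_n)&&\text{on }\mathrm{Seg},\\
&\mathbb P(S_{N-h}=s,\ A_{N-h}=a,\ Y=g;\ \pi_n)&&\text{on }\mathrm{Seg}^{\rm trail},\\
&\pi_n(a|s,h,g)\,Q^{\pi_n}((s,h),g,a)&&\text{on }\mathrm{Seg}^{\rm diag}.
\end{aligned}
$$

If all weights vanish, the new policy is uniform in the first two cases and unchanged in the third. The third recursion is Reward-Weighted Regression (RWR).

For $\pi_0>0$, the trailing and diagonal recursions give the same objective in two situations. They do so at every iteration if only one goal is commanded, and at the first iteration if $\pi_0$ ignores the command.

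We measure dependence on the command in two ways. The first is

$$
D^\pi(h)=\max_{s,g,g'}\|\pi(\cdot|s,h,g)-\pi(\cdot|s,h,g')\|.
$$

The second, $\Omega^\pi$, is the largest total variation distance between the laws of $(S_0,\dots,S_N)$ under two commands from the same initial state. If $G$ is uniform and independent of $S_0$, comparing each command with a fixed one gives

$$
|J^\pi-1/m|\le\Omega^\pi. \tag{2.1}
$$

### 2.2 Kernels with Weak Actions

We use two conditions on pairs of rows $p=\lambda(\cdot|s,a)$ and $p'=\lambda(\cdot|s,a')$ with the same $s$:

$$
(\mathrm L_\eta)\quad p\le e^\eta p',\qquad\qquad
(\mathrm G_\eta)\quad \sum_{s'}p(s')^k\,p'(s')^{1-k}\le e^{k^2\eta^2/2}\ \text{ for all }k\ge1.
$$

The first implies the second by Hoeffding's lemma, since $\log(p/p')$ lies in $[-\eta,\eta]$ and has nonpositive mean under $p'$. By convexity, both conditions extend to mixtures of rows.

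**Example 1 (Noisy system on a torus).** Let $\mathcal S=\mathbb Z_N^d$, viewed as a grid of spacing $1/N$ on the unit torus. Let $f:\mathcal S\times\mathcal A\to\{-1,0,1\}^d$ be arbitrary and $0\le\sigma\le1$. The transitions are

$$
S_{t+1}=S_t+f(S_t,A_t)+Z_t,\qquad Z_t=\operatorname{round}(\sigma\sqrt N\,\xi_t).
$$

The coordinates of the $\xi_t$ are independent and either standard Gaussian or Laplace with density $e^{-|z|}/2$. Each goal region $\rho^{-1}(g)$ contains at least a fraction $\omega>0$ of the states. The variables $S_0$ and $G$ are independent and uniform.

On the unit torus this is a system of bounded speed with time step $1/N$. The noise accumulated over a whole episode is of order $\sigma$.

Put $\eta=2d/(\sigma\sqrt N)$ for $\sigma>0$. Comparing shifted densities gives $(\mathrm L_\eta)$ for Laplace noise and $(\mathrm G_\eta)$ for Gaussian noise. Rounding and reduction modulo $N$ preserve both conditions. They also hold when one of the two rows belongs to the *free walk*, defined by $f=0$.

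## 3 The Behavior of eUDRL for a Finite Number of Iterations

### 3.1 Continuity at Perfect Policies

A nearly perfect policy survives any fixed number of iterations, uniformly in the kernel and the horizon.

**Proposition 2 (One-step continuity).** *On $\mathrm{Seg}^{\rm trail}$, the failure probabilities $\varepsilon_n=1-J^{\pi_n}$ satisfy*

$$
\varepsilon_{n+1}\le\varepsilon_n\log(e^2m/\varepsilon_n).
$$

*Proof.* Let $\mathbb P$ be the law of an episode under $\pi_n$. Given $g$, consider the Markov chain with initial law $\mathbb P(X_0\in\cdot\,|Y=g)$, actions $\pi_{n+1}(\cdot|x,g)$ and transitions $\mathbb P(X_{t+1}\in\cdot\,|X_t,A_t,Y=g)$. By induction on $t$, its triples $(X_t,A_t,X_{t+1})$ have the same laws as under $\mathbb P(\cdot|Y=g)$. In particular it reaches $g$ surely.

From a start $x$, the relative entropy of this chain with respect to $P_g^{\pi_{n+1}}(\cdot|x)$ is therefore at least $-\log V^{\pi_{n+1}}(x,g)$. Averaging over $(X_0,Y)$ and applying the chain rule gives

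$$
\mathbb E[-\log V^{\pi_{n+1}}(X_0,Y)]\le\sum_t I(Y;X_{t+1}|X_t,A_t).
$$

Given $(X_t,A_t)$, the next state is independent of $G$ and of the earlier history. Adding these to the conditioning can thus only increase each summand. The chain rule then bounds the sum by $H(Y|G)$, which is at most $\varepsilon_n\log(em/\varepsilon_n)$ by Fano's inequality. Finally,

$$
\varepsilon_{n+1}=\mathbb E[1-V^{\pi_{n+1}}(X_0,G)]\le\varepsilon_n+\mathbb E[1-V^{\pi_{n+1}}(X_0,Y)],
$$

and $1-V\le-\log V$. ∎

### 3.2 An Exact Learning Curve

Fix an initial state and a goal, and drop the goal from the notation. Under $\pi$, the process $V^\pi(X_t)$ is a martingale; call its increments $\Delta_t$. Let $\mathbb E_t$ and $\operatorname{Var}_t$ be conditional on the history up to $X_t$.

**Definition 3 (Defect).** For $\theta\in[0,1]$ put

$$
q_t(F)=\operatorname{Var}_t\big(\mathbb E_t[F|A_t]\big)-\theta\operatorname{Var}_t(F),\qquad
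\tau_\theta(\pi)=\mathbb E\sum_{t<N}\big(|\Delta_t|^3+|q_t(\Delta_t)|\big).
$$

A small defect means that no single step decides the outcome, and that actions explain a share $\theta$ of its variance along the episode.

**Theorem 4 (Exact learning curve).** *Consider a sequence of finite environments and initial policies with $J^{\pi_0}\to\alpha>0$ and $\tau_\theta(\pi_0)\to0$. On $\mathrm{Seg}^{\rm diag}$ the following holds.*

1. *$\liminf J^{\pi_1}\ge\alpha^{\max\{1-2\theta,0\}}$. In particular, $J^{\pi_1}\to1$ if $\theta\ge1/2$.*
2. *Suppose that $\theta<1/2$ and that all kernels satisfy $(\mathrm L_\eta)$ for a fixed $\eta>0$ with $\tanh^2(\eta/2)<1/2$. Then for every $n$,*
$$
J^{\pi_n}\to\alpha^{(1-2\theta)^n}.
$$

The proof is in Appendix A. Conditioning on success adds a drift to the value. Imitating the actions reproduces the share $\theta$ of this drift, and under that reduced drift $V^{1-2\theta}$ is nearly a martingale.

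The hypotheses hold for general nonlinear control systems. Let $f,\Sigma$ be bounded and Lipschitz, fix $S_0$, and consider

$$
S_{t+1}=S_t+f(S_t)/N+\Sigma(S_t)\,b_t/\sqrt N. \tag{3.1}
$$

The executed input $b_t$ takes finitely many values and has a fixed conditional law given $A_t$. The reachable points, stamped with their times, form a finite state space.

Let $\pi_0>0$ be a fixed action distribution under which $\mathbb Eb_t=0$, $\operatorname{Cov}b_t=I$ and $\operatorname{Cov}\mathbb E[b_t|A_t]=\theta I$. Let $S(\cdot)$ solve $dS=f\,dt+\Sigma\,dW$. Assume that under the law of $S(1)$, each goal region has probability $\alpha_g>0$ and a null boundary.

**Corollary 5 (Sharp noise threshold).** *For (3.1), as $N\to\infty$:*

1. *If $\theta\ge1/2$, then $J^{\pi_n}\to1$ on $\mathrm{Seg}^{\rm trail}$ for every $n\ge1$ and every command distribution.*
2. *Let $\pi_0$ be uniform on $\{-1,1\}$, and let $b_t$ be $A_t$ with its sign flipped with probability $\delta\le1/2$, so that $\theta=(1-2\delta)^2$. If $\delta>(2-\sqrt2)/4$ and only $g$ is commanded, then $J^{\pi_n}\to\alpha_g^{(1-2\theta)^n}$ on $\mathrm{Seg}^{\rm trail}$.*

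The critical error rate of a binary actuator is thus about $14.6\%$ per step. For an independent additive disturbance, point 1 asks that the exploration variance be at least the disturbance variance.

## 4 The Instability of eUDRL as the Number of Iterations Approaches Infinity

We now allow several goals and an arbitrary initial policy. Write $D_n(h)=D^{\pi_n}(h)$.

### 4.1 Preliminary Lemmata

The first lemma is standard in differential privacy (Bun and Steinke, 2016; Mironov, 2017).

**Lemma 6 (Probabilities under nearby laws).** *Let $P,P'$ be laws of a finite state sequence with the same initial distribution. Suppose that the ratio $\ell_t$ of their conditional laws at step $t$ satisfies $E'[\ell_t^k|\text{past}]\le e^{k^2v_t/2}$ for all $k\ge1$, and put $v=\sum_tv_t$. For every event $E$:*

1. *If $P'(E)\ge e^{-B}$, then $P(E)\le e^{\sqrt{2vB}}P'(E)$.*
2. *$P'(E)\ge e^{-2v}P(E)^2$.*

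*Proof.* Hölder's inequality gives $P(E)\le e^{kv/2}P'(E)^{1-1/k}$. The choice $k=2$ proves point 2. If $0<v\le2B$, the choice $k=\sqrt{2B/v}$ proves point 1. If $v>2B$, use $P(E)/P'(E)\le e^B$. If $v=0$, then $P=P'$. ∎

Under $(\mathrm L_\eta)$ with $\eta\le1$, the next-state laws $\lambda^p,\lambda^{p'}$ produced at a state $s$ by action distributions $p,p'$ satisfy

$$
|\lambda^p(s')-\lambda^{p'}(s')|\le\|p-p'\|\,(e^\eta-1)\min_a\lambda(s'|s,a)\le2\eta\,\|p-p'\|\min_a\lambda(s'|s,a). \tag{4.1}
$$

The next lemma shows that relabeling contracts differences between commands wherever the outcome depends little on the command.

**Lemma 7 (Contraction).** *Assume $(\mathrm L_\eta)$, and assume that every outcome has positive probability from every $(s,h)$ with $h\ge1$. Let*

$$
M_n(h)=\max_{s,g,i,j}\frac{P_i^{\pi_n}(Y=g|s,h)}{P_j^{\pi_n}(Y=g|s,h)}.
$$

*On $\mathrm{Seg}^{\rm trail}$, for any initial distribution used at iteration $n$,*

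$$
D_{n+1}(h)\le\big(1-M_n(h)^{-1}\big)D_n(h)+2\eta.
$$

*Proof.* Fix $x=(s,h)$. If $x$ is not visited, all new policies at $x$ are uniform. Otherwise let $c(i)$ be the probability of command $i$ given a visit to $x$. By Bayes' rule,

$$
\pi_{n+1}(a|x,g)=\sum_iw(i|g)\,\pi_n(a|x,i)\frac{P_i(Y=g|x,a)}{P_i(Y=g|x)},\qquad
w(i|g)=\frac{c(i)P_i(Y=g|x)}{\sum_jc(j)P_j(Y=g|x)}.
$$

Given the command, an action affects the outcome only through the next state. The first fraction is therefore at most $e^\eta$, and $\pi_{n+1}(\cdot|x,g)$ is within $\eta$ of $\sum_iw(i|g)\pi_n(\cdot|x,i)$.

We have $w(i|g)\ge c(i)/M_n(h)$ for every $g$. The mixtures for two goals thus share a component of mass $1/M_n(h)$. Their remaining components are mixtures of the $\pi_n(\cdot|x,i)$ and differ by at most $D_n(h)$. ∎

### 4.2 The Main Theorem

**Theorem 8 (Collapse on trailing segments).** *Assume $(\mathrm L_\eta)$ with $0<\eta\le1/20$. Assume that for some $0<\Lambda\le10^{-3}\eta^{-4}$,*

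$$
P_i^\pi(Y=g|s,h)\ge e^{-\Lambda/h}\qquad\text{for all }\pi,i,g,s\text{ and }1\le h\le N. \tag{4.2}
$$

*Run eUDRL on $\mathrm{Seg}^{\rm trail}$ from any policy $\pi_0$. The distribution of initial states and commands may change arbitrarily between iterations. Then for all*

$$
n\ge\lceil\log_2(1/\eta)\rceil\,\big(2+(1+40\eta^2\Lambda)\log N\big)
$$

*we have $D_n(h)\le5\eta$ for every $h$, and $\Omega^{\pi_n}\le8\eta^2\sqrt N$.*

Condition (4.2) has the form of a heat-kernel lower bound on a bounded domain. The theorem has content because two scales separate. A good controller can overcome the noise in about $\eta^{-2}$ steps, whereas commands that differ by $O(\eta)$ need about $\eta^{-4}$ steps to have any effect.

*Proof.* We first bound $M_n(h)$ using smaller horizons only. The first transition changes probabilities by a factor of at most $e^\eta$, so $M_n(1)\le e^\eta$.

Let $h\ge2$. By (4.1), the transition laws of two commands at horizon $j$ have log-ratio at most $2\eta D_n(j)$ in absolute value. By Hoeffding's lemma, Lemma 6 applies from each $(s',h-1)$ with

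$$
v=4\eta^2\sum_{1\le j<h}D_n(j)^2,\qquad B=\frac{\Lambda}{h-1}.
$$

Including the first transition gives

$$
\log M_n(h)\le\eta+\Big(8\eta^2\Lambda\cdot\frac1{h-1}\sum_{1\le j<h}D_n(j)^2\Big)^{1/2}. \tag{4.3}
$$

*Induction.* Put $\gamma=1/(40\eta^2\Lambda)$. The assumption on $\Lambda$ says that $25\eta^2\le\gamma$. Suppose that

$$
D_n(j)\le5\eta\qquad\text{for all }1\le j\le H\text{ and all }n\ge n_0. \tag{4.4}
$$

This holds vacuously for $H=n_0=0$. Let $H'=\lfloor(1+\gamma)H\rfloor+1$ and $H<h\le\min\{H',N\}$.

If $h\ge2$, at most a fraction $\gamma$ of the indices $j<h$ exceed $H$. For $n\ge n_0$, the average in (4.3) is then at most $25\eta^2+\gamma\le2\gamma$. Hence

$$
\log M_n(h)\le\tfrac1{20}+\sqrt{2/5}<\log2,
$$

and this also holds for $h=1$. Lemma 7 gives $D_{n+1}(h)\le D_n(h)/2+2\eta$ for all $n\ge n_0$, so

$$
D_{n_0+k}(h)\le2^{-k}+4\eta.
$$

Thus (4.4) holds with $\min\{H',N\}$ and $n_0+\lceil\log_2(1/\eta)\rceil$ in place of $H$ and $n_0$.

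The first such stage reaches $H=1$, and $H'\ge(1+\gamma)H$. Since $\log(1+\gamma)\ge\gamma/(1+\gamma)$, horizon $N$ is reached within $2+(1+1/\gamma)\log N$ stages. This proves the bound on $D_n$.

*Trajectory laws.* By (4.1), the transition laws of two commands now have ratio within $10\eta^2$ of one. Their relative entropy is at most their $\chi^2$-divergence, which is at most $100\eta^4$. The chain rule and Pinsker's inequality give $\Omega^{\pi_n}\le\eta^2\sqrt{50N}\le8\eta^2\sqrt N$. ∎

Mixing each new policy with the uniform distribution only decreases $D_{n+1}$. The theorem therefore also covers the regularized recursion of Štrupl et al. (2025, Section 8).

### 4.3 Extending the Result to the Space of All Segments

On $\mathrm{Seg}$, policies for short horizons also imitate policies for long horizons, so backward induction is unavailable. We use an induction on elapsed time instead. It needs a higher control frequency, but it also covers Gaussian noise.

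**Theorem 9 (Collapse on all segments).** *Let $\kappa(s'|s)$ be a Markov kernel with invariant law $\mu$. Suppose that $(\mathrm G_\eta)$ holds when $\kappa(\cdot|s)$ is counted among the rows at $s$. Let $S_0\sim\mu$ be independent of $G$, and assume*

$$
P_\kappa(S_0=s,\ \rho(S_h)=g)\ge e^{-B}\qquad\text{for all }s,g\text{ and }H\le h\le N.
$$

*Put*

$$
B'=2B+2N\eta^2,\qquad\zeta=\eta\sqrt{2B'},\qquad M=e^{\zeta\sqrt N},\qquad D=4\zeta M^2(2+\log_2N).
$$

*Then on both $\mathrm{Seg}$ and $\mathrm{Seg}^{\rm trail}$, from any $\pi_0$,*

$$
\limsup_n\Omega^{\pi_n}\le\eta\sqrt{ND+H}.
$$

*Proof.* Fix $s$, and write $p_n(t,g)=\pi_n(\cdot|s,N-t,g)$ for $0\le t\le N-H$. Given $t$ and $g$, put $h=N-t$ and

$$
E_{t'}=\{S_{t'}=s,\ \rho(S_{t'+h})=g\},\qquad 0\le t'\le t.
$$

By invariance, $P_\kappa(E_{t'})$ does not depend on $t'$. Under any command $i$, point 2 of Lemma 6 gives $P_i(E_{t'})\ge e^{-B'}$. Point 1, applied in both directions, then shows that $P_i(E_{t'})$ is within a factor $M$ of $P_\kappa(E_{t'})$.

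On $\mathrm{Seg}$, the distribution $p_{n+1}(t,g)$ is a mixture of the laws of $A_{t'}$ given $G=i$ and $E_{t'}$. The weights are proportional to $\mathbb P(G=i)P_i(E_{t'})$, so

$$
w(t',i)\ge\frac{\mathbb P(G=i)}{M^2(t+1)}. \tag{4.5}
$$

Fixing $A_{t'}$ changes only one transition. Lemma 6 with $v=\eta^2$ gives

$$
P_i(E_{t'}|S_{t'}=s,A_{t'}=a)\le e^\zeta P_i(E_{t'}|S_{t'}=s).
$$

Hence $p_{n+1}(t,g)$ is within $\zeta$ of $\sum_{t',i}w(t',i)\,p_n(t',i)$.

Let $R_n(t)$ be the diameter of $\{p_n(t',g):t'\le t,\ g\in\mathcal G\}$, and let $R(t)=\limsup_nR_n(t)$. Put $\beta=1/(2M^2)$. At $t=0$, all mixtures share a component of mass $\beta$. Thus $R_{n+1}(0)\le(1-\beta)R_n(0)+2\zeta$, and $R(0)\le2\zeta/\beta$.

For $t\ge1$, (4.5) shows that the mixture for any time up to $t$ gives mass at least $\beta$ to the times up to $\lfloor t/2\rfloor$. Therefore

$$
R_{n+1}(t)\le\beta R_n(\lfloor t/2\rfloor)+(1-\beta)R_n(t)+2\zeta,
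$$

and $R(t)\le R(\lfloor t/2\rfloor)+2\zeta/\beta$. Repeated halving gives $R(t)\le D$.

On $\mathrm{Seg}^{\rm trail}$ only $t'=t$ occurs, and the argument for $t=0$ applies at each time separately. In both cases $\limsup_nD_n(h)\le D$ for $h\ge H$.

By $(\mathrm G_\eta)$ with $k=2$, two rows have relative entropy at most $2\eta^2$. Splitting off the common part of two action distributions and using convexity, two commands differ by relative entropy at most $2\eta^2D_n(h)$ at horizon $h$. The chain rule and Pinsker's inequality complete the proof. ∎

### 4.4 Estimating the Location of Accumulation Points

We return to Example 1.

**Lemma 10 (Reaching probabilities).** *For either noise law and $\sigma>0$, the free walk is in any given goal region after $h\le N$ steps with probability at least $\exp(-3dN/(\omega\sigma^2h))$, from any start. Condition (4.2) holds with $\Lambda=14d^2N/(\omega\sigma^2)$.*

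*Proof.* Averaging over $k\in\mathbb Z_N^d$ shows that, for some $k$, the endpoint shifted by $k$ lies in the region with probability at least $\omega$. Split $k$ into $h$ integer shifts with coordinates at most $2N/h$ in absolute value, and add one to each $Z_t$.

Shifting a coordinate of $\xi_t$ by $y$ costs relative entropy at most $y^2/2$ for either law. The total cost is therefore at most $K=2dN/(\sigma^2h)$. If $p$ is the unshifted probability, data processing gives $\omega\log(1/p)\le K+\log2$. This is the first claim.

By point 2 of Lemma 6, the probability under any policy is at least $e^{-2h\eta^2}p^2$. Since $h\eta^2\le4d^2N/(\sigma^2h)$, the second claim follows. ∎

**Corollary 11 (Asymptotic instability).** *In Example 1, let $0<\sigma\le1$. Points 1 and 2 hold uniformly over the dynamics $f$ and the initial policy.*

1. *For either noise law, on both $\mathrm{Seg}$ and $\mathrm{Seg}^{\rm trail}$,*
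$$
\lim_{N\to\infty}\ \limsup_{n\to\infty}|J^{\pi_n}-1/m|=0.
$$
2. *For Laplace noise and $N\ge3\cdot10^5d^6/(\omega\sigma^6)$, on $\mathrm{Seg}^{\rm trail}$ with arbitrary training commands,*
$$
|J^{\pi_n}-1/m|\le\frac{32d^2}{\sigma^2\sqrt N}\qquad\text{for all }n\ge\frac{Cd^4\log^2N}{\omega\sigma^4},
$$
*where $C$ is an absolute constant.*
3. *Let $\mathcal A=\{-1,0,1\}^d$ and $f(s,a)=a$, and let each goal region contain a cube of radius $rN$ around a grid point. Then $\max_\pi J^\pi\ge1-8d\sigma^2/r^2$. On $\mathrm{Seg}^{\rm trail}$ with $\pi_0$ optimal, $\inf_NJ^{\pi_n}\to1$ as $\sigma\to0$ for every fixed $n$.*

*Proof.* 1. Fix $\epsilon\in(0,1)$. Apply Theorem 9 with the free walk and $H=\lceil\epsilon N\rceil$. Lemma 10 permits $B=d\log N+3d/(\omega\sigma^2\epsilon)$, while $N\eta^2=4d^2/\sigma^2$ is constant. Hence $\zeta=O(\sqrt{\log N/N})$ and $M=e^{O(\sqrt{\log N})}$, so $D\to0$. The bound of Theorem 9 tends to $2d\sqrt\epsilon/\sigma$. Let $\epsilon\to0$ and use (2.1).

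2\. Lemma 10 gives $\eta^4\Lambda=224d^6/(\omega\sigma^6N)\le10^{-3}$ and $\eta^2\Lambda=56d^4/(\omega\sigma^4)$. Also $\eta\le1/20$. Apply Theorem 8 and (2.1).

3\. Choose actions that would end at the center of the cube without noise. The final error is $\sum_tZ_t$. Since $|\operatorname{round}(y)|\le2|y|$, each of its coordinates has variance at most $8\sigma^2N^2$. Chebyshev's inequality bounds the failure probability of this plan, and an optimal policy does at least as well. The last claim follows by iterating Proposition 2. ∎

Two comparisons locate the cause of the collapse for the system in point 3. At $\sigma=0$, every $\pi_0>0$ yields $J^{\pi_n}=1$ for all $n\ge1$ (Štrupl et al., 2025, Section 5). At $\sigma>0$, RWR converges to the optimal value from every $\pi_0>0$ (Brun and Sun, 2026, Theorem 1). The collapse thus comes from relabeling in the presence of noise.

## 5 Related Work

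### 5.1 Hindsight Relabeling

**Štrupl et al. (2025)** provide the framework and the closest positive results. They fix the horizon and let the total variation distance to a deterministic kernel vanish. The kernels in Corollary 11 are far from deterministic in that distance, although trajectories stay within $O(\sigma)$ of the deterministic ones in point 3. The two sets of results are therefore consistent.

**Štrupl et al. (2022), Paster et al. (2022) and Eysenbach et al. (2022)** construct stochastic environments in which hindsight imitation is suboptimal, and in which iteration can worsen a policy. The decomposition into averaging and reweighting used in Lemma 7 appears in the first and third of these works. Our results show a complete loss of command dependence at arbitrarily small noise amplitude, for all dynamics in Example 1.

**Brandfonbrener et al. (2022)** bound the error of one iteration by $\epsilon(1/\alpha+2)N^2$, where $\epsilon$ is the probability of a deviating transition. For a fixed error rate this becomes vacuous as $N$ grows, which is the regime of Corollary 5.

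**Zhou et al. (2026)** show that the information between an action and a future state decreases with the relabeling horizon when the behavior policy is Markov in the state. The data of iterated eUDRL also depend on the hidden command. Theorem 8 explains how that dependence disappears.

### 5.2 Reward-Weighted Regression

Russo (2026) proves that the relative advantage of one update equals its $\chi^2$-distance from the old policy. We use this identity in Appendix A. Brun and Sun (2026) prove convergence and upper bounds on the number of iterations. Theorem 4 gives the value of each iterate in the small-defect limit.

### 5.3 Control and Diffusions

Baird (1994) and Tallec et al. (2019) showed that Q-learning degenerates under time refinement, because action gaps vanish relative to approximation errors. The collapse proved here occurs with exact updates.

The function $V^{1-2\theta}$ is the classical scale function of a Bessel process, and the threshold $1/2$ parallels the gain margin of optimal regulators (Glad, 1984). Li and Jiao (2025) use a related martingale calculation for guided diffusions.

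## 6 Conclusion

Under diffusive noise, the first iterations of eUDRL are governed by the agent's share of the outcome variance, with a sharp threshold at one half. With bounded actions and a high control frequency, continued relabeling removes the effect of the command, even from an optimal policy. Small noise amplitude therefore does not suffice for asymptotic stability.

Our constants are not optimized, and we do not claim that the exponent in $N\gtrsim\sigma^{-6}$ is sharp. We have not determined the limit for several goals at a fixed share $\theta>0$. The collapse theorems do not cover replay buffers or contexts that contain past actions.

## References

- L. Baird. Reinforcement learning in continuous time: advantage updating. *IEEE ICNN*, 1994.
- D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.
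- M. Brun, X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- B. Eysenbach, S. Udatha, S. Levine, R. Salakhutdinov. Imitating past successes can be very suboptimal. *NeurIPS*, 2022.
- D. Ghosh et al. Learning to reach goals via iterated supervised learning. *ICLR*, 2021.
- S. T. Glad. On the gain margin of nonlinear and optimal regulators. *IEEE Trans. Automatic Control* 29, 1984.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- T. Kurtz, P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19, 1991.
- G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. *ICML*, 2025.
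- I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.
- K. Paster, S. McIlraith, J. Ba. You can't count on luck: why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.
- D. Russo. Success conditioning as policy improvement: the optimization problem solved by imitating success. *ICML*, 2026.
- J. Schmidhuber. Reinforcement learning upside down. arXiv:1912.02875, 2019.
- R. K. Srivastava et al. Training agents using upside-down reinforcement learning. arXiv:1912.02877, 2019.
- M. Štrupl et al. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. arXiv:2205.06595, 2022.
- M. Štrupl et al. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.
- C. Tallec, L. Blier, Y. Ollivier. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.
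- Q. Zheng, A. Zhang, A. Grover. Online decision transformer. *ICML*, 2022.
- J. L. Zhou, Y. Dong, J. C. Kao. An informational curse of horizon in goal-conditioned policy learning. arXiv:2610.09247, 2026.

## Appendix A. The Exact Learning Curve: Lemmas and Proofs

Write $V,Q$ for the values of $\pi$. Let $\pi'=\pi Q/V$ be its update, with $\pi'=\pi$ where $V=0$. Primes mark values, increments and expectations under $\pi'$.

### A.1 Preliminary Lemmata

**Lemma 12 (Upper bound on one update).** *Assume $(\mathrm L_\eta)$ with $\theta_0=\tanh^2(\eta/2)\in(0,1/2)$. Then $V'\le V^{1-2\theta_0}$ everywhere, for every $\pi$.*

*Proof.* Put $p=1-2\theta_0$ and induct on the horizon. At horizon zero, both values are the same indicator. If $V(x)=0$, then $V$ vanishes at all successors under $\pi'=\pi$, and the claim follows from the induction hypothesis.

Otherwise put $r=V(X')/V(x)$, where $X'$ is the next state. It suffices to show

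$$
\sum_a\pi(a)\,\mathbb E[r|a]\,\mathbb E[r^p|a]\le1\qquad\text{whenever}\qquad\sum_a\pi(a)\,\mathbb E[r|a]=1. \tag{A.1}
$$

*Reduction to one bit.* For fixed $r$, this is a linear program in $\pi$ with two equality constraints. We may therefore assume that $\pi$ uses at most two actions. For one action, (A.1) is Jensen's inequality.

For two actions $a=\pm1$ with rows $\lambda_\pm$, we use the decomposition of Kairouz et al. (2015). The vectors $\nu_\pm=(e^\eta\lambda_\pm-\lambda_\mp)/(e^\eta-1)$ are probability distributions. A transition can be generated by drawing $b=\pm1$ with mean $\sqrt{\theta_0}\,a$ and then drawing $X'\sim\nu_b$. By Jensen's inequality we may replace $r$ by $\mathbb E[r|b]$.

Let $y=\mathbb Eb$. Functions of a bit are affine, so linear regression gives

$$
\mathbb E\big[\mathbb E[r|a]\,\big|\,b\big]=1+\chi(r-1),\qquad\chi=\frac{\theta_0-y^2}{1-y^2}.
$$

The left side of (A.1) is thus $\mathbb E\psi(r)$, where $\psi(r)=(1-\chi)r^p+\chi r^{1+p}$. Differentiation shows that $\psi''$ is a positive multiple of

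$$
k(r)=r^{p-2}\big(\theta_0(r-1)-y^2r\big).
$$

*The two-point inequality.* If $r$ is constant there is nothing to prove. Otherwise it takes values $1+u$ and $1-v$ with probabilities $v/(u+v)$ and $u/(u+v)$, where $u>0$ and $0<v\le1$. In particular $y^2=(u-v)^2/(u+v)^2$. Taylor's formula gives

$$
\mathbb E\psi(r)-1=\frac{uv}{u+v}\int_0^1(1-t)\big[u\psi''(1+tu)+v\psi''(1-tv)\big]\,dt.
$$

The expression for $y^2$ is unchanged when $(u,v)$ is scaled. It therefore suffices to prove, for $v<1$, that

$$
uk(1+u)+vk(1-v)=(1+u)^{p-1}\Big[\frac{\theta_0u^2}{1+u}-y^2u\Big]-(1-v)^{p-1}\Big[\frac{\theta_0v^2}{1-v}+y^2v\Big]\le0.
$$

Since $(1+u)^{p-1}\le(1-v)^{p-1}$ and the second bracket is positive, we need only show that the first bracket is at most the second. With $w=u-v-uv>-1$, this is equivalent to

$$
\theta_0(u+v)^2w\le(u-v)^2(1+w).
$$

That is clear for $w\le0$. For $w>0$ it follows from $(u+v)^2w=(u-v)^2w+4uvw$ and $4uvw\le(uv+w)^2=(u-v)^2$. ∎

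**Lemma 13 (Perturbation of the defect).** *Let $F_t$ be determined by the history up to $X_{t+1}$. If $\mathbb E\sum_t(\Delta_t-F_t)^2\le z\le1$, then*

$$
\tau_\theta(\pi)\le\mathbb E\sum_t\big(8|F_t|^3+|q_t(F_t)|\big)+7\sqrt z.
$$

*Proof.* Since $|\Delta_t|\le1$, distinguishing whether $|\Delta_t|\le2|F_t|$ gives $|\Delta_t|^3\le8|F_t|^3+4(\Delta_t-F_t)^2$.

The quadratic form $q_t$ satisfies $|q_t(F)|\le\mathbb E_tF^2$. Hence

$$
|q_t(\Delta_t)-q_t(F_t)|\le\big(\mathbb E_t(\Delta_t-F_t)^2\big)^{1/2}\big(\mathbb E_t(\Delta_t+F_t)^2\big)^{1/2}.
$$

As $\mathbb E\sum_t\Delta_t^2\le1$, Cauchy–Schwarz bounds the expected sum of these terms by $\sqrt z(2+\sqrt z)$. Adding the two estimates proves the lemma. ∎

### A.2 Proof of Theorem 4

Let $\pi=\pi_0$, and let $\tau\to0$ be positive upper bounds on its defect. Fix $p\in(0,1]$ with $p\ge1-2\theta$, and fix a level $\beta\in(0,\alpha)$. Choose $\phi\in C^3[0,1]$ with $\phi(y)=y^p$ on $[\beta,1]$ and $0\le\phi\le\beta^p$ on $[0,\beta]$. Implicit constants depend only on $\beta$ and $\phi$.

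*One step.* At a state with $V\ge\beta$, put

$$
v=\mathbb E_t\Delta_t^2,\qquad u=\mathbb E_t(Q-V)^2,\qquad c=\mathbb E_t|\Delta_t|^3.
$$

At every state let $e_t=\mathbb E_t|\Delta_t|^3+|q_t(\Delta_t)|$, which here equals $c+|u-\theta v|$.

The update reweights the step by $1+(Q-V)/V\le1/\beta$, and $Q-V=\mathbb E_t[\Delta_t|A_t]$. The inequalities of Hölder and Jensen give

$$
\mathbb E'_t\Delta_t=\frac uV,\qquad\mathbb E'_t\Delta_t^2=v+O(c),\qquad\mathbb E'_t(Q-V)^2=u+O(c),\qquad\mathbb E'_t|\Delta_t|^3=O(c). \tag{A.2}
$$

Write $V_t=V(X_t)$. By Taylor's formula,

$$
r_t:=\mathbb E'_t\phi(V_{t+1})-\phi(V_t)=pV_t^{p-2}\Big(\theta-\frac{1-p}2\Big)v+O(e_t). \tag{A.3}
$$

*Stopping.* Let $T$ be the first $t$ for which $t=N$, or $V_t<\beta$, or $\sum_{j\le t}e_j>\sqrt\tau$. Then $\sum_{t<T}e_t\le\sqrt\tau$. By Markov's inequality, the event $E=\{T<N,\ V_T\ge\beta\}$ has $\mathbb P(E)\le\sqrt\tau$.

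At each state, $\chi^2(\pi'\|\pi)=u/V^2$. The relative entropy of the stopped laws is therefore at most

$$
\mathbb E'\sum_{t<T}\frac u{V_t^2}\le\frac1\beta\,\mathbb E'\sum_{t<T}\Delta_t\le\frac1\beta.
$$

Data processing gives $\mathbb P'(E)\le(1/\beta+\log2)/\log(1/\sqrt\tau)\to0$.

*Point 1.* By (A.3), $\mathbb E'\phi(V_T)\ge\alpha^p-o(1)$. Outside $E$, either the episode has ended in success or $V_T<\beta$. In both cases $V'(X_T)\ge\phi(V_T)-\beta^p$. Thus

$$
J^{\pi'}=\mathbb E'V'(X_T)\ge\alpha^p-\beta^p-o(1).
$$

Let $\beta\to0$, and then let $p$ decrease to $\max\{1-2\theta,0\}$.

*Point 2, first iterate.* Take $p=1-2\theta$, so that $\sum_{t<T}|r_t|=O(\sqrt\tau)$. Put $\beta_1=\beta^{\min\{p,1-2\theta_0\}}$, with $\theta_0$ as in Lemma 12. That lemma gives $|V'(X_T)-\phi(V_T)|\le\beta_1$ outside $E$. Hence $|J^{\pi'}-\alpha^p|\le\beta_1+o(1)$. Since $\beta$ is arbitrary, $J^{\pi'}\to\alpha^p$.

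*Point 2, later iterates.* By induction, it suffices to show $\tau_\theta(\pi')\to0$. Stopped at $T$, the process

$$
V'(X_t)-\phi(V_t)+\sum_{j<t}r_j
$$

is a $\mathbb P'$-martingale whose terminal second moment is at most $\beta_1^2+o(1)$. The same bound holds for the expected sum of its squared increments.

Put $F_t=\mathbf 1_{\{t<T\}}\,pV_t^{p-1}\Delta_t$. Before $T$, those increments equal $\Delta'_t-F_t+O(\Delta_t^2)+r_t$. By (A.2) and (A.3), the expected sums of squares of the last two terms are $o(1)$. After $T$,

$$
\mathbb E'\sum_{t\ge T}(\Delta'_t)^2=\mathbb E'\big[V'(X_T)(1-V'(X_T))\big]\le\beta_1+o(1).
$$

Together these give $\mathbb E'\sum_t(\Delta'_t-F_t)^2\le2\beta_1+o(1)$.

Before $T$, (A.2) and $u^2\le v^2\le c$ give

$$
q'_t(\Delta_t)=\mathbb E'_t(Q-V)^2-\theta\,\mathbb E'_t\Delta_t^2-(1-\theta)(u/V)^2=O(e_t).
$$

Consequently $\mathbb E'\sum_t(|F_t|^3+|q'_t(F_t)|)=O(\sqrt\tau)$. For small $\beta$, Lemma 13 yields $\limsup\tau_\theta(\pi')\le7\sqrt{2\beta_1}$. Let $\beta\to0$. ∎

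### A.3 Proof of Corollary 5

Let $W^N(t)=N^{-1/2}\sum_{j<\lfloor Nt\rfloor}b_j$. Under $\pi_0$ the inputs are independent and identically distributed, centered, and have identity covariance. For bounded Lipschitz coefficients, $W^N$ and the scheme (3.1) then converge jointly in law to $(W,S(\cdot))$, where $S(\cdot)$ is the strong solution driven by $W$ (Kurtz and Protter, 1991). Since the boundaries are null, the initial success probability for goal $g$ tends to $\alpha_g$.

Fix $z\in(0,1)$. The limiting success indicator is a measurable function of $W$. It can be approximated, with mean squared error below $z$, by a smooth compactly supported function $\Phi$ of finitely many values of $W$. By joint convergence, for large $N$,

$$
\mathbb E\big(\mathbf 1_{\{Y=g\}}-\Phi(W^N)\big)^2<z.
$$

Include the inputs in the history; by the Markov property this does not change the defect. Taylor's formula and independence show that the martingale increments of $\Phi(W^N)$ equal $F_t+O(1/N)$. Here $F_t=H_t\cdot b_t/\sqrt N$, and $H_t$ is bounded and known before step $t$. Orthogonality of martingale increments gives $\mathbb E\sum_t(\Delta_t-F_t)^2\le z+o(1)$.

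The covariance assumptions give $q_t(F_t)=0$, and $\sum_t|F_t|^3=O(N^{-1/2})$. By Lemma 13, $\limsup\tau_\theta(\pi_0)\le7\sqrt z$. Hence $\tau_\theta(\pi_0)\to0$.

For point 1, Theorem 4 gives $J^{\pi_1}\to1$, and Proposition 2 extends this to every $n$. For point 2, the kernel satisfies $(\mathrm L_\eta)$ whenever $\tanh(\eta/2)\ge1-2\delta$. The condition $\delta>(2-\sqrt2)/4$ allows such an $\eta>0$ with $\tanh^2(\eta/2)<1/2$, so point 2 of Theorem 4 applies. ∎
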